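# Random greediness and self-confidence on a lattice: takeover and slow extinction at small fixed selection strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation thresholds are usually computed by letting the selection strength vanish in a population of fixed size. When agents differ, this calculation does not decide the fate of a large population, which may contain large regions favoring either strategy. We study the public goods game on $\mathbb Z^d$, $d\ge1$, in which each agent has its own greediness and self-confidence. The trait pairs are independent, identically distributed and fixed in time, and self-confidence is bounded away from its maximal value. We give an explicit critical synergy factor $r^\star$, determined by the two means and the covariance of the traits. For every $r\ne r^\star$ and every sufficiently small *fixed* selection strength, the favored strategy almost surely takes over the lattice if it starts with infinitely many agents. If some trait values favor the loser, its density from independent initial strategies lies between two negative powers of time. If the traits are instead arranged in layers ($d\ge2$), that strategy persists. The proofs cover all additive games with bounded, finite-range coefficients that are local functions of independent, identically distributed marks.

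**Highlights**

- A takeover theorem for additive lattice games with frozen disorder, at small fixed selection strength
- A positive covariance of greediness and self-confidence lowers the critical synergy factor
- Rare regions produce a Griffiths phase, with power-law bounds on extinction
- Two populations that each end in defection can end in cooperation when mixed

## 1. Introduction

The analytical theory of network reciprocity rests largely on weak selection. One fixes a finite graph, expands the fixation probability to first order in the selection strength $\delta$, and reads off a threshold. This gives the rule $b/c>k$ [1], its extension to arbitrary graphs [2], and the corresponding conditions for the public goods game (PGG) [3].

Wang, Zhu and Szolnoki [4] applied this method to two personal traits. A greedy organizer keeps a larger share of its group's goods. A self-confident agent gives extra weight to its own strategy when updating [5]. On the square lattice, they found that the first trait helps cooperation and the second hinders it. They suggested that both traits may come from one personality. They also noted that their assumption of identical players might be crucial, since diversity often supports cooperation in simulations [6,7]. This raises the question of which strategy prevails in a large population where each agent has its own pair of traits.

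First-order calculations are available for heterogeneous finite populations [8], including individual update rates [9] and site-dependent benefits [10]. They do not answer this question, because they take $\delta\to0$ before the population grows. At fixed $\delta$, a large disordered lattice can contain regions where selection points the opposite way and is strong enough to shelter the losing strategy. Simulations of related games show long-lived coexistence [10] and the power-law relaxation known as a Griffiths phase [11].

The closest rigorous result at fixed $\delta$ is due to Cox, Durrett and Perkins [12, Theorem 1.11]. They proved takeover for additive two-player games under death–birth updating on $\mathbb Z^d$, assuming $d\ge3$ and identical agents. Rigorous studies of heterogeneous environments include constant selection on the line [13,14] and in periodic habitats [15]. We know of no published result that locates the takeover threshold of a game with frozen random traits in two or more dimensions.

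We prove such a result in every dimension, for small fixed $\delta$, independent traits and self-confidence bounded away from one. The proof has two parts.

First, we correct a weighted count of cooperators so that its drift has an explicit form in every configuration. The strategy comes from Varadhan's non-gradient method [16], and one step adapts the entropy argument of Benjamini, Duminil-Copin, Kozma and Yadin [17]. The cancellation of the individual update rates is related to potential arguments for two walkers with an arbitrary schedule [18].

Second, we control the unfavorable regions. For the contact process, the analogous problem is treated by multiscale analysis [19]. Here we build one supermartingale by summing over all finite collections of unfavorable boxes.

Section 2 defines the model. Section 3 states the results and proves takeover. Section 4 evaluates the threshold on the square lattice, and Section 5 concludes. The appendices prove the averaging lemma and the bounds on extinction.

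## 2. Model

Agents occupy $\mathbb Z^d$, or the torus of side $L$ with $N=L^d$ sites. We write $|x|$ for the $\ell^1$ distance from the origin and $\mathcal B(x,n)$ for the ball of radius $n$ around $x$. Fix a finite symmetric set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors. Agents $i$ and $j$ are neighbors, $i\sim j$, if $j-i\in\mathcal N$. Put $k=|\mathcal N|$ and $G=k+1$, and let $\Omega_i$ consist of $i$ and its neighbors. The random walk matrix is $P_{ij}=\mathbf 1_{i\sim j}/k$, and $p^{(3)}=(P^3)_{00}$ on $\mathbb Z^d$.

Agent $i$ cooperates ($s_i=1$) at unit cost or defects ($s_i=0$). It has a greediness $a_i\in[0,1]$ and a self-confidence $w_i\in[0,1-\varepsilon]$, where $\varepsilon>0$ is fixed. These are individual versions of the weights $w_L$ and $w_R$ of [4]. The pairs $(a_i,w_i)$ are independent and identically distributed (i.i.d.), and never change. The two traits of one agent may be arbitrarily dependent.

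With synergy factor $r$, the payoff is

$$\pi_i=-s_i+\frac rG\Big(a_i\sum_{j\in\Omega_i}s_j+\sum_{g\sim i}\frac{1-a_g}{k}\sum_{j\in\Omega_g}s_j\Big).\tag{1}$$

Each agent updates at the rings of a rate-one Poisson clock. It then copies its neighbor $j$ with probability

$$W(s_i\gets s_j)=\frac{(1-w_i)P_{ij}e^{\delta\pi_j}}{w_ie^{\delta\pi_i}+(1-w_i)\sum_{l}P_{il}e^{\delta\pi_l}},\tag{2}$$

and otherwise keeps its strategy.

Our proofs use only the following features of Eq. (1). A *random additive game* has the update rule (2) and payoffs

$$\pi_i=\pi_i^0+\sum_j\Pi_{ij}s_j .$$

The sites carry i.i.d. marks. The quantities $w_i$, $\pi_i^0$ and $(\Pi_{i,i+z})_z$ are fixed measurable functions of the marks within distance $R$ of $i$, as seen from $i$. We require $0\le w_i\le1-\varepsilon$, $|\pi_i^0|\le R$, $|\Pi_{ij}|\le R$ and $\mathcal N\subset\mathcal B(0,R)$, and that $\Pi_{ij}=0$ when $|i-j|>R$.

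Unless stated otherwise, probabilities average over both the marks and the dynamics. An almost sure statement therefore holds for almost every realization of the marks.

## 3. Theoretical analysis

### 3.1. The condition for takeover

Define

$$\gamma_i=(1+w_i)\Pi_{ii}+\frac{1-w_i}{k}\sum_{j\sim i}\Pi_{ji},\qquad \sigma=\mathbb E\gamma_0 .\tag{3}$$

Thus $\gamma_i$ combines the effects of agent $i$'s cooperation on itself and on an average neighbor. We call cooperation *favored* if $\sigma>0$, and defection favored if $\sigma<0$. Put $\beta=21(4d+3)$ and $\alpha=1/(4\beta+4)$. These exponents are not optimized.

**Theorem 1.** *There is $\delta_0=\delta_0(d,\mathcal N,\varepsilon,R)>0$ such that the following holds for every random additive game with $0<\delta\le\delta_0$ and $|\sigma|\ge\delta^\alpha$.*

*(i) On $\mathbb Z^d$, fix an initial state in which infinitely many agents use the favored strategy. Almost surely, every agent eventually uses that strategy forever.*

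*(ii) On tori with $L\ge1/\delta$, a single favored agent takes over with probability at least $c$. A single agent of the other strategy takes over with probability at most $Ce^{-cL}$. The positive constants $c,C$ do not depend on $L$. The fixation probability of the favored strategy tends to one as its initial number of agents tends to infinity, uniformly in $L$ and in their fixed positions.*

We now evaluate $\sigma$ for the PGG. Eq. (1) gives

$$\Pi_{ii}=-1+\frac rG\Big(a_i+\frac1k\sum_{g\sim i}(1-a_g)\Big),$$

$$\sum_{j\sim i}\Pi_{ji}=\frac rG\Big(\sum_{j\sim i}a_j+1-a_i+\frac1k\sum_{i\sim j\sim g\sim i}(1-a_g)\Big).$$

The last sum has $k^3p^{(3)}$ terms. Let $\bar a$ and $\bar w$ be the trait means, and let $\chi=\operatorname{Cov}(a_0,w_0)$. Independence between agents yields

$$\sigma=-(1+\bar w)+\frac rG\Big\{1+\bar w+\chi+\bar a(1-\bar w)+\frac{(1+k^2p^{(3)})(1-\bar a)(1-\bar w)+\chi}{k}\Big\}.$$

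Equivalently, $\sigma=(1+\bar w)(r/r^\star-1)$, where

$$r^\star=\frac{(1+\bar w)\,G(G-1)}{(G-1)^2p^{(3)}(1-\bar a)(1-\bar w)+(G-2)(\bar a+\bar w-\bar a\bar w)+G(1+\chi)}.\tag{4}$$

The denominator is positive because $|\chi|\le1/4$.

**Corollary 2.** *In the PGG of Section 2, let $r$ lie in a fixed bounded interval and let $\delta>0$ be sufficiently small. The conclusions of Theorem 1 hold for cooperation if $r\ge(1+\delta^\alpha)r^\star$, and for defection if $r\le(1-\delta^\alpha)r^\star$.*

For identical agents, Eq. (4) is the large-population formula of [4]. At given means, diversity affects $r^\star$ only through $\chi$, and a positive covariance lowers it.

### 3.2. The slow retreat of the losing strategy

We say that cooperation *has refuges* if there is a set $\mathcal M$ of marks, of positive probability, such that $\gamma_0\ge\delta^\alpha$ whenever all marks in $\mathcal B(0,2R)$ lie in $\mathcal M$. For defection, the requirement is $\gamma_0\le-\delta^\alpha$. The *density* of a strategy at time $t$ is the probability that the origin uses it then.

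**Theorem 3.** *Consider a random additive game on $\mathbb Z^d$ with $0<\delta\le\delta_0$. Let the initial strategies be i.i.d. and independent of the marks, with both strategies present. The following bounds hold for $t\ge1$, with positive constants independent of $t$.*

*(i) If $|\sigma|\ge\delta^\alpha$, the strategy that is not favored has density at most $Ct^{-c}$.*

*(ii) A strategy with refuges has density at least $ct^{-C}$.*

*(iii) Suppose instead that $d\ge2$ and that the marks are constant on each layer $\{x_1=n\}$ and i.i.d. between layers. Then a strategy with refuges has density at least $c$.*

For the PGG, let $r_+$ be the largest threshold of a homogeneous population whose trait pair lies in the support of the trait law. If $r<r_+$, a small neighborhood of a maximizing pair gives defection refuges for all small $\delta$, by continuity of $\gamma_0$. Hence, for each $r\in(r^\star,r_+)$ and small $\delta$, the density of defectors lies between two negative powers of time. In this sense the interval is a Griffiths phase.

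Part (iii) shows that, at fixed $\delta$, the trait frequencies alone do not determine the outcome. An assumption on the spatial arrangement is necessary.

### 3.3. The drift of a weighted number of cooperators

In Sections 3.3 and 3.4 and in Appendix A, the positive constants $c,C$ depend only on $d,\mathcal N,\varepsilon,R$. They may change from line to line.

Put $\lambda_i=1-w_i$, $m_i=1/\lambda_i$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Delta=I-P$. For a real function $u$ on the lattice, define

$$D_{xy}(u)=(u_x-u_y)^2,\qquad q_x(u)=\sum_yP_{xy}D_{xy}(u).$$

When the argument is omitted, it is the configuration $s$. Then $q_x$ is the fraction of neighbors who disagree with $x$.

Let $\nabla_iF$ be the change of $F(s)$ when $s_i$ flips. The generator is $\mathcal LF=\sum_i\omega_i\nabla_iF$, where $\omega_i$ is the flip rate. Expanding Eq. (2),

$$W(s_i\gets s_j)=\lambda_iP_{ij}\big[1+\delta\big(\pi_j-\pi_i+\lambda_i(\Delta\pi)_i\big)+O(\delta^2)\big].\tag{5}$$

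In particular, $\omega_i=\lambda_iq_i(1+O(\delta))$, and the neutral generator is $\mathcal L_0F=\sum_i\lambda_iq_i\nabla_iF$. Every continuous $F$ with $\sum_i\|\nabla_iF\|_\infty<\infty$ lies in the domain of both generators [20, Section I.3].

A *$\kappa$-weight* is a summable function $h$ with values in $(0,1]$ and $h_x\le e^{\kappa|x-y|}h_y$ for all $x,y$. We write $\mathcal E_h(u)=\sum_xh_xq_x(u)$.

Given $\kappa$, call a family $(F_x)$ of functions of $s$ *$(\eta,M)$-removable* if there are functions $\psi_x$ such that, for every $\kappa$-weight $h$, every $s$ and every $i$,

$$\sum_xh_x|F_x+\mathcal L_0\psi_x|\le\eta\,\mathcal E_h(s),\qquad\sum_xh_x\|\nabla_i\psi_x\|_\infty\le Mh_i .\tag{6}$$

The $\psi_x$ must be continuous, vanish at $s\equiv0$, and have $\sum_i\|\nabla_i\psi_x\|_\infty$ bounded in $x$.

When removable families are added, their parameters add. There is also a *kernel rule*. If $J$ has bounded absolute row sums and $\sum_x|J_{xy}|e^{\kappa|x-y|}\le M'$ for all $y$, then $JF$ is $(M'\eta,M'M)$-removable. To see this, use $J\psi$ in Eq. (6).

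With $\hat P(\theta)=k^{-1}\sum_{z\in\mathcal N}\cos(\theta\cdot z)$, the potential kernel of the walk satisfies

$$\zeta(z)=\int_{\theta\ne0}\frac{1-\cos(\theta\cdot z)}{1-\hat P(\theta)}\,d\theta,\qquad(P\zeta)(z)-\zeta(z)=\mathbf 1_{z=0}-\frac1N .\tag{7}$$

Here $d\theta$ is the uniform probability measure on the Fourier frequencies, and $1/N=0$ on $\mathbb Z^d$.

Partition the lattice into a grid of boxes with side lengths in $[\ell,2\ell)$. On $\mathbb Z^d$ use the translates of $[0,\ell)^d$. Let $\bar q_x$ and $\bar\gamma_x$ be the averages of $q$ and $\gamma$ over the box containing $x$.

**Lemma 4.** *Let $\ell\ge2$, $\kappa\le\ell^{-\beta}$ and, on a torus, $L\ge\ell^\beta$. For arbitrary rates $\lambda_i\in[\varepsilon,1]$ and $|z|,|z'|\le2R$, the family $D_{x+z,x+z'}-\zeta(z-z')\bar q_x$ is $(C/\ell,C\ell^\beta)$-removable.*

The proof is in Appendix A. From now on we take $\delta$ small, $L\ge1/\delta$, and

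$$\ell=\lfloor\delta^{-1/(\beta+1)}\rfloor,\qquad\kappa=\delta/\ell .$$

Then Lemma 4 applies, $\delta\ell^\beta\le1/\ell$, and $\delta^\alpha\ge(2\ell)^{-1/4}$.

**Proposition 5.** *For every realization of the marks there are functions $\phi_x$, vanishing at $s\equiv0$, with the following property. For every $\kappa$-weight $h$, the function $V_h=\sum_xh_x\phi_x$ satisfies*

$$\tfrac12h_i\le(1-2s_i)\nabla_iV_h\le Ch_i,\qquad\sum_xh_x|\phi_x|\le C\sum_xh_x,\tag{8}$$

$$\Big|\mathcal LV_h-\frac\delta2\sum_ih_i\bar\gamma_iq_i\Big|\le\frac{C\delta}{\ell}\,\mathcal E_h .\tag{9}$$

*Proof.* Multiply Eq. (5) by $h_im_i(s_j-s_i)$ and sum over $i,j$. The term of order zero is

$$\tfrac12\sum_{i,j}P_{ij}(h_i-h_j)(s_j-s_i)=O(\kappa)\mathcal E_h .$$

In the term containing $\pi_j$, replace $h_i$ by $h_j$, at a cost $O(\kappa)\mathcal E_h$, and exchange $i$ and $j$. This gives

$$\mathcal L\sum_xh_xm_xs_x=\delta\sum_xh_x\Theta_x+O(\kappa+\delta^2)\mathcal E_h,\qquad\Theta_x=(\Delta s)_x\,[(2I-\Lambda\Delta)\pi]_x .\tag{10}$$

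Put $\Gamma=(2I-\Lambda\Delta)\Pi$. This matrix has range at most $2R$, and $\Gamma_{xx}=\gamma_x$. The second factor of $\Theta_x$ equals $g_x+\sum_y\Gamma_{xy}(s_y-\frac12)$, where $g_x$ is bounded and independent of $s$. Binary variables satisfy $(s_x-s_j)(2s_y-1)=D_{jy}-D_{xy}$. Hence

$$\Theta_x=g_x(\Delta s)_x+\frac12\sum_{y,j}\Gamma_{xy}P_{xj}(D_{jy}-D_{xy}).$$

The first term is $(0,C)$-removable, because $\mathcal L_0(m_xs_x)=-(\Delta s)_x$. In the second term, Lemma 4 and Eq. (7) replace $\sum_jP_{xj}(D_{jy}-D_{xy})$ by $(\mathbf 1_{y=x}-1/N)\bar q_x$. Also $1/N\le1/\ell$ and $\sum_xh_x\bar q_x\le C\mathcal E_h$. Therefore $\Theta_x-\frac12\gamma_x\bar q_x$ is $(C/\ell,C\ell^\beta)$-removable.

Let $\psi_x$ be the corresponding functions and set $\phi_x=m_xs_x+\delta\psi_x$. Eq. (8) follows from Eq. (6), from $\delta\ell^\beta\le1/\ell$, and from $|\psi_x|\le\sum_i\|\nabla_i\psi_x\|_\infty$. Moreover,

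$$\Big|(\mathcal L-\mathcal L_0)\sum_xh_x\psi_x\Big|\le C\delta\ell^\beta\mathcal E_h\le C\mathcal E_h/\ell .$$

Together with Eq. (10), this gives $\mathcal LV_h=\frac\delta2\sum_xh_x\gamma_x\bar q_x+O(\delta/\ell)\mathcal E_h$. Within a box, $h$ varies by a factor $1+O(\delta)$. We may therefore replace $\gamma_x\bar q_x$ by $\bar\gamma_xq_x$ in the sum, which proves Eq. (9). ∎

Note that Eq. (8) implies $\frac12\sum_ih_is_i\le V_h\le C\sum_ih_is_i$.

### 3.4. The regions that favor the losing strategy

Exchanging the two strategies preserves the class of games, after increasing $R$, and reverses the sign of $\gamma$. We may thus assume $\sigma\le-\delta^\alpha$, so that strategy $0$ is favored.

Identify each box with its lowest corner, and call it *bad* if $\bar\gamma>\sigma/2$ on it. Since $|\sigma|\ge(2\ell)^{-1/4}$, Eq. (9) gives

$$\mathcal LV_h\le-\frac{\delta|\sigma|}{8}\mathcal E_h+C\delta\sum_{i\text{ in bad boxes}}h_iq_i .\tag{11}$$

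Split a box into residue classes modulo $4R+1$. Within each class the $\gamma_i$ are bounded and independent. By Hoeffding's inequality, a box is bad with probability at most

$$Ce^{-c\sigma^2\ell^d}\le p:=Ce^{-c\sqrt\ell}.$$

Boxes that do not touch depend on disjoint sets of marks. Among any $n$ boxes, at least $n/3^d$ are pairwise non-touching. So $n$ given boxes are all bad with probability at most $p^{n/3^d}$.

Bad boxes are rare, but they can form arbitrarily large clusters, and all the disagreement may be located there. The next proposition cancels their contribution to Eq. (11). For a box $b$, write $Q_b=\sum_{i\in b}q_i$.

**Proposition 6.** *There is $K=C\kappa^{-d}\ge1$ with the following property. For each box $o$ there is a function $Y_o$ of the marks with $\mathbb EY_o^{1/K}\le2$. When $Y_o<\infty$, there is a continuous function $\Phi_o\ge0$, vanishing at $s\equiv0$, such that*

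$$\Phi_o\ge cs_o,\qquad|\nabla_i\Phi_o|\le CY_oe^{-\kappa|i-o|/2},\qquad\mathcal L\Phi_o\le-ce^{-K}Q_o .\tag{12}$$

*Proof.* For a finite nonempty set $X$ of corners, put

$$h^X_i=e^{-\kappa\operatorname{dist}(i,X)},\qquad V_X=V_{h^X},\qquad U_X=1-e^{-V_X}.$$

We have $0\le h^{X\cup\{b\}}-h^X\le h^{\{b\}}$, and $V_h$ is linear in $h$. So Eq. (8) gives, for a suitable $K=C\kappa^{-d}$,

$$V_{X\cup\{b\}}\le V_X+K,\qquad V_{\{b\}}\le K .\tag{13}$$

On a bounded interval, $1-e^{-y}\le y-cy^2$. Hence Eq. (8) implies

$$\mathcal LU_X\le e^{-V_X}\Big(\mathcal LV_X-c\sum_i(h_i^X)^2q_i\Big).$$

On a box $b$, the weight $h^X$ is within a factor two of $e^{-\kappa\operatorname{dist}(b,X)}$. On the boxes of $X$, the negative quadratic term therefore dominates the term of order $\delta$ in Eq. (11). For some constant $c_1>0$ and all small $\delta$,

$$\mathcal LU_X\le c_1e^{-V_X}\Big(-\sum_{b\in X}Q_b+\sum_{b\notin X,\ b\text{ bad}}e^{-\kappa\operatorname{dist}(b,X)}Q_b\Big).\tag{14}$$

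Let $\operatorname{len}(X)$ be the least number of edges in a connected nearest-neighbor subgraph containing $X$. Let $\mathcal X_o$ consist of the finite sets of corners that contain $o$ and whose other elements are bad. Define

$$\nu_X=e^{K(|X|-1)-\kappa\operatorname{len}(X)},\qquad\Phi_o=\sum_{X\in\mathcal X_o}\nu_XU_X,\qquad Y_o=\sum_{X\in\mathcal X_o}\nu_Xe^{\kappa\operatorname{len}(X)/2}.$$

We first bound $Y_o$. By walking around a minimal tree, we can list $X$ as $o=x_0,x_1,\dots,x_n$ with $\sum_j|x_j-x_{j-1}|\le2\operatorname{len}(X)$. The function $y\mapsto y^{1/K}$ is subadditive, so

$$\mathbb EY_o^{1/K}\le\sum_{n\ge0}\Big(e\,p^{1/3^d}\sum_xe^{-\kappa|x|/(4K)}\Big)^n\le2 .$$

The last inequality holds for small $\delta$, because the inner sum is bounded by a power of $\ell$, while $p=Ce^{-c\sqrt\ell}$.

The term $X=\{o\}$ gives the first bound in Eq. (12). Every point of $X$ is within $\operatorname{len}(X)$ of $o$, so

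$$|\nabla_iU_X|\le Ch_i^X\le C(h_i^X)^{1/2}\le Ce^{\kappa\operatorname{len}(X)/2}e^{-\kappa|i-o|/2}.$$

This gives the second bound, and allows us to apply $\mathcal L$ to $\Phi_o$ term by term.

Finally, let $b\notin X$ be bad. We have $\operatorname{len}(X\cup\{b\})\le\operatorname{len}(X)+\operatorname{dist}(b,X)$. With Eq. (13), this yields

$$\nu_Xe^{-V_X}e^{-\kappa\operatorname{dist}(b,X)}\le\nu_{X\cup\{b\}}e^{-V_{X\cup\{b\}}} .$$

Multiply Eq. (14) by $\nu_X$ and sum over $\mathcal X_o$. The negative terms have a finite sum, since $|X|\le\operatorname{len}(X)+1$. The positive term indexed by $(X,b)$ is at most the magnitude of the negative term indexed by $(X\cup\{b\},b)$. This pairing is injective and never uses the negative term $(\{o\},o)$. That term gives the third bound in Eq. (12). ∎

### 3.5. Proof of Theorem 1

Constants may now depend on $\delta$, but not on $L$. Given the marks, $\Phi_o(s(t))$ is a nonnegative supermartingale bounded by $CY_o$.

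If $s=0$ on $\mathcal B(o,n)$, then $\Phi_o(s)\le CY_oe^{-\kappa n/4}$. By the maximal inequality, the conditional probability that agent $o$ ever uses strategy $1$ afterwards is at most

$$Z_{o,n}=\min\{1,CY_oe^{-\kappa n/4}\},\qquad\text{and}\qquad\mathbb EZ_{o,n}\le Ce^{-cn}.\tag{15}$$

Here we used $\min\{1,y\}\le y^{1/K}$. The drift bound in Eq. (12) also gives, from any initial state,

$$\mathbb E\Big[\int_0^\infty Q_o(s(t))\,dt\ \Big|\ \text{marks}\Big]\le CY_o .\tag{16}$$

Since $\omega_i\le Cq_i$, every agent flips finitely often, almost surely. By Eq. (16), neighbors agree in the limiting configuration. The limit is therefore all $0$ or all $1$.

It remains to identify the limit. Construct the process by attaching an independent uniform variable to each clock ring. For small $\delta$, each neighbor is copied with probability at least $\varepsilon/(2k)$. We can therefore reserve, for each neighbor, an interval of that length which forces it to be copied, whatever the marks and strategies.

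Let $x$ initially use strategy $0$, let $o$ be the corner of its box, and let $n\ge2d\ell$. Consider the following event during $[0,1]$. The clock of $x$ does not ring. Every other agent in $\mathcal B(o,n)$ updates exactly once, after its parent in a spanning tree rooted at $x$, and is forced to copy that parent. This event fills the ball with strategy $0$. It has probability at least some $p_n>0$, and it depends only on the clocks and uniform variables in the ball.

Suppose there are $J$ such agents with disjoint balls. The index of the first successful ball is independent of the marks. By the Markov property at time one and Eq. (15),

$$\mathbb P(\text{the limit is all }0)\ge\big(1-(1-p_n)^J\big)\big(1-Ce^{-cn}\big).$$

For fixed $n$, we can let $J\to\infty$ as the initial number of favored agents grows. Letting $n\to\infty$ afterwards proves (i) and the last claim of (ii). Taking $J=1$ and a large fixed $n$ proves the first claim of (ii).

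For a single agent of strategy $1$ on a torus, choose a corner $o$ at distance greater than $L/4$ from it. Eq. (15) then bounds its fixation probability by $Ce^{-cL}$. ∎

## 4. Numerical examples

We evaluate Eq. (4) for the single personality trait proposed in [4], so that $a_i=w_i$ and $\chi=\operatorname{Var}(w_0)$. The von Neumann neighborhood has $G=5$ and $p^{(3)}=0$. The Moore neighborhood has $G=9$ and $p^{(3)}=3/64$. The thresholds are

$$r^\star_{\rm vN}=\frac{20(1+\bar w)}{5+3\bar w(2-\bar w)+5\operatorname{Var}(w_0)},\qquad r^\star_{\rm M}=\frac{72(1+\bar w)}{12+4\bar w(2-\bar w)+9\operatorname{Var}(w_0)}.$$

At a given mean, any diversity in the shared trait lowers the threshold.

**Table 1.** Values of Eq. (4) on the square lattice.

| Shared trait | Mean | von Neumann | Moore |
|---|---|---|---|
| Always $0$ | 0 | 4 | 6 |
| Always $0.9$ | 0.9 | 4.768 | 8.571 |
| Always $0.15$ | 0.15 | 3.943 | 6.316 |
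| $0.9$ with probability $1/6$, otherwise $0$ | 0.15 | 3.597 | 5.863 |
| Always $0.3$ | 0.3 | 3.982 | 6.667 |
| $0.9$ with probability $1/3$, otherwise $0$ | 0.3 | 3.499 | 5.977 |

Consider the last row with the von Neumann neighborhood and small fixed $\delta$. For $3.5<r<4$, defection takes over a population consisting of either personality alone, yet cooperation takes over their random mixture. The mixture's threshold is also below the value $25/7\approx3.571$ of the traditional PGG. No homogeneous shared trait achieves this, since the best such threshold is about $3.943$.

For $3.5<r<4.76$, defectors in the mixture disappear at the slow pace described by Theorem 3. For $4<r<4.76$, both strategies have refuges, so both persist if the same personalities are arranged in layers.

## 5. Conclusion

For i.i.d. traits with self-confidence bounded away from one, Eq. (4) determines which strategy takes over the infinite lattice at small fixed selection strength, outside a window of relative half-width $\delta^\alpha$. The link between greediness and self-confidence suggested in [4] has a definite effect: at given means, cooperation is easier when the greedy agents are also the confident ones. Regions that favor the loser slow its extinction to a polynomial pace, but do not prevent it.

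We have not determined the behavior inside the window, the exact decay exponent in the Griffiths phase, or the effect of self-confidence values that accumulate at one. The proof also gives no practically useful value of $\delta_0$.

## Appendix A. Proof of Lemma 4

### A.1. Estimates for the neutral walk

Let $T\ge2$ and, on a torus, $L\ge T$. The Markov kernel $S_t=e^{-t\Lambda\Delta}$ is reversible with respect to $m$. Its walk jumps at rate at most one, by distances at most $R$. Thus, for $t\le T$ and $0\le\mu\le2/T$,

$$S_t(y,x)\le CS_t(x,y),\qquad\sum_yS_t(x,y)\big(e^{\mu|x-y|}-1\big)\le C\mu T .\tag{A1}$$

Define

$$B_{xy}(i)=\lambda_i\int_0^T\big(S_t(x,i)-S_t(y,i)\big)^2dt,\qquad A_{xi}=\sum_yP_{xy}B_{xy}(i).$$

We claim that, for $\kappa\le1/T$, binary $s$ and $|x-y|\le4R$,

$$\mathcal E_h(S_Ts)\le CT^{-1/2}\mathcal E_h(s),\tag{A2}$$

$$0\le1-\sum_xA_{xi}\le CT^{-1/2},\tag{A3}$$

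$$0\le\zeta(x-y)-\sum_iB_{xy}(i)\le CT^{-1/2}.\tag{A4}$$

By Eqs. (A4) and (7), the row sums of $A$ are also at most one.

*Proof of Eq. (A2).* Let $u$ be bounded and put $u_t=S_tu$. The identity $2u\Delta u=q(u)+\Delta(u^2)$ and the bound $|\Delta h|\le C\kappa h$ give

$$\frac d{dt}\sum hmu_t^2\le-\mathcal E_h(u_t)+C\kappa\sum hmu_t^2 .$$

Direct differentiation also gives

$$\frac d{dt}\mathcal E_h(u_t)=-2\sum_x\lambda_xh_x(\Delta u_t)_x\Big[2(\Delta u_t)_x+O\big(\kappa\sqrt{q_x(u_t)}\big)\Big]\le C\kappa^2\mathcal E_h(u_t).$$

By Gronwall's inequality, $\int_0^T\mathcal E_h(u_t)\,dt\le C\sum hu^2$, and $\mathcal E_h(u_T)\le C\mathcal E_h(u_t)$ for $t\le T$. Hence

$$\mathcal E_h(S_Tu)\le C\min\Big\{\mathcal E_h(u),\ T^{-1}\sum hu^2\Big\}.\tag{A5}$$

Let $n=\lceil\sqrt T\rceil$, and let $\tilde s_x$ be the average of $s_{x+z}$ over $z\in\{0,\dots,n-1\}^d$. Since $s$ is binary, summing along paths gives

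$$\sum_xh_x|s_x-s_{x+z}|\le C|z|\,\mathcal E_h(s)\qquad\text{for }|z|\le dn+R .$$

It follows that $\sum h(s-\tilde s)^2\le\sum h|s-\tilde s|\le Cn\,\mathcal E_h(s)$. For neighbors, $|\tilde s_x-\tilde s_y|\le C/n$, and therefore

$$\mathcal E_h(\tilde s)\le\frac Cn\sum_{x,y}h_xP_{xy}|\tilde s_x-\tilde s_y|\le\frac Cn\,\mathcal E_h(s).$$

Apply the first bound in Eq. (A5) to $\tilde s$ and the second to $s-\tilde s$. This proves Eq. (A2).

*Two auxiliary facts.* Unlabelled norms and inner products are those of $\ell^2$. The operator $\Lambda\Delta$ is nonnegative and self-adjoint in $\ell^2(m)$. The spectral theorem gives $\|S_Tu\|\le C\|u\|$ and

$$\langle S_Tu,\Delta S_Tu\rangle\le\min\Big\{\langle u,\Delta u\rangle,\frac CT\|u\|^2\Big\},\qquad\|\Delta S_Tu\|^2\le\frac CT\langle u,\Delta u\rangle.\tag{A6}$$

We also use

$$\|g\|^2\le C\ \text{ and }\ \langle g,\Delta g\rangle\le C/T\quad\Longrightarrow\quad\sup_xg_x^2\le CT^{-1/2}.\tag{A7}$$

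Indeed, among $n=\lceil\sqrt T\rceil$ consecutive sites on a line starting at $x$, some $y$ has $g_y^2\le C/n$. Cauchy–Schwarz along the line gives $(g_x-g_y)^2\le Cn/T$.

*Proof of Eq. (A3).* For $u_t=S_t(\cdot,i)$ we have $\frac d{dt}\sum mu_t^2=-\sum_xq_x(u_t)$. Integrating,

$$\sum_xA_{xi}=1-\lambda_i\sum_xm_xS_T(x,i)^2 .$$

By reversibility, the last sum is at most $C\sum_xS_T(i,x)^2=C\sup_{\|u\|\le1}(S_Tu)_i^2$. This is $O(T^{-1/2})$ by Eqs. (A6) and (A7).

*Proof of Eq. (A4).* Put $v_t=S_t(x,\cdot)-S_t(y,\cdot)$. This function has sum zero and exponential tails, and $\dot v_t=-\Delta\Lambda v_t$. Define

$$\mathcal R_t=\int_{\theta\ne0}\frac{|\hat v_t(\theta)|^2}{1-\hat P(\theta)}\,d\theta=\sup\big\{\langle v_t,u\rangle^2:\ u\in\ell^2,\ \langle u,\Delta u\rangle\le1\big\}.$$

Then $\mathcal R_0=2\zeta(x-y)$. By Parseval's identity, $\dot{\mathcal R}_t=-2\langle v_t,\Lambda v_t\rangle$. Thus

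$$\sum_iB_{xy}(i)=\zeta(x-y)-\tfrac12\mathcal R_T .$$

Take $u$ as in the supremum, and put $g_j=(S_Tu)_j-(S_Tu)_{j+y-x}$. We have $|1-e^{\mathrm i\theta\cdot(y-x)}|^2\le C(1-\hat P(\theta))$. So Eq. (A6) gives $\|g\|^2\le C$ and $\langle g,\Delta g\rangle\le C\|\Delta S_Tu\|^2\le C/T$. By Eq. (A7), $\langle v_T,u\rangle^2=g_x^2\le CT^{-1/2}$. This proves Eq. (A4).

### A.2. Replacing pair disagreements

Let $\kappa\le1/T$, and set $\psi_{xy}(s)=\int_0^T\langle v_t,s\rangle^2dt$ with $v_t$ as above. Since $(1-2s_i)q_i=-(\Delta s)_i$,

$$\mathcal L_0\langle v_t,s\rangle^2=\frac d{dt}\langle v_t,s\rangle^2+\sum_i\lambda_iv_t(i)^2q_i .$$

Integration over $[0,T]$ gives

$$D_{xy}-\sum_iB_{xy}(i)q_i+\mathcal L_0\psi_{xy}=D_{xy}(S_Ts).$$

Since $|\langle v_t,s\rangle|\le1$, we also have $\|\nabla_i\psi_{xy}\|_\infty\le2\int_0^T\big(S_t(x,i)+S_t(y,i)\big)dt$.

For $|z|,|z'|\le2R$, summing along paths gives $\sum_xh_xD_{x+z,x+z'}(u)\le C\mathcal E_h(u)$. By Eqs. (A1) and (A2),

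$$D_{x+z,x+z'}-\sum_iB_{x+z,x+z'}(i)q_i\quad\text{is }(CT^{-1/2},CT)\text{-removable}.\tag{A8}$$

Taking $z=0$ and averaging over $z'\in\mathcal N$ shows that the same holds for $q-Aq$.

### A.3. Equalizing neighboring disagreements

Let $\kappa\le T^{-3}$ and let $z$ be a unit vector. We show that

$$q_x-q_{x+z}\quad\text{is }(CT^{-1/7},CT^2)\text{-removable}.\tag{A9}$$

Put $\mu=2T^{-3}$. We have $B_{xy}(i)\le\int_0^T\big(S_t(x,i)+S_t(y,i)\big)dt$. So Eqs. (A1) and (A3) give $\sum_xA_{xi}e^{\mu|x-i|}\le1+C\mu T^2\le1+C/T$. Consequently,

$$\sum_x(A^j)_{xi}e^{\mu|x-i|}\le C\qquad(0\le j\le T).\tag{A10}$$

Let $n=\lceil T^{1/3}\rceil$ and $\bar A=n^{-1}\sum_{j<n}A^j$. Write $q-A^jq=\sum_{l<j}A^l(q-Aq)$. The kernel rule then shows that $q-\bar Aq$ is $(CnT^{-1/2},CnT)$-removable, and so is its translate by $z$. It therefore suffices to prove

$$\sum_xh_x|\bar A_{xi}-\bar A_{x+z,i}|\le Ch_i\sqrt{(\log T)/n}.\tag{A11}$$

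Fix $i$. Put $u^j_x=(A^j)_{xi}\in[0,1]$ and $f(y)=-y\log y$. Define, with $0/0=0$,

$$H_j=\sum_xf(u_x^j),\qquad I_j=\sum_x\frac{(u^j_x-u^j_{x+z})^2}{u^j_x+u^j_{x+z}} .$$

Apply the inequality $f(y)\le yb+e^{-b}$ with $b=\mu|x-i|+3d\log T$. By Eq. (A10), $0\le H_j\le C\log T$ for $j\le n$.

For $y\ne x$ we have $S_t(x,x)-S_t(y,x)\ge2e^{-t}-1$. Hence $A_{xx}\ge c$ and $A_{x,x+z}\ge c$. Also, since $f''(y)=-1/y$,

$$2f\Big(\frac{y+y'}2\Big)-f(y)-f(y')\ge\frac{(y-y')^2}{4(y+y')}.$$

In the sum $u^{j+1}_x=\sum_yA_{xy}u^j_y$, move weight $c$ from each of the values $u_x^j$ and $u_{x+z}^j$ to their midpoint. Assign any missing row weight to the value zero. Jensen's inequality, summed over $x$, and Eq. (A3) give

$$H_{j+1}\ge(1-CT^{-1/2})H_j+cI_j .$$

Since $nT^{-1/2}\le C$, it follows that $\sum_{j<n}I_j\le C\log T$.

By Cauchy–Schwarz and Eq. (A10), with $\mu\ge2\kappa$, we have $\sum_xh_x|u_x^j-u_{x+z}^j|\le Ch_i\sqrt{I_j}$. Averaging over $j<n$ proves Eq. (A11), and hence Eq. (A9).

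### A.4. Completion of the proof

Apply Eq. (A8) with $T=\ell^2$, and put $\zeta_x=\sum_iB_{x+z,x+z'}(i)$. By Eq. (A4), the family $(\zeta_x-\zeta(z-z'))\bar q_x$ is $(C/\ell,0)$-removable. It remains to treat

$$\sum_iB_{x+z,x+z'}(i)q_i-\zeta_x\bar q_x=\sum_iJ_{xi}(q_i-q_x).$$

Here $J$ has zero row sums, and $|J_{xi}|\le CTe^{-|x-i|/T}$ by Eq. (A1).

Expand each $q_i-q_x$ along a shortest nearest-neighbor path. A site $j$ on that path satisfies $|x-i|=|x-j|+|j-i|$. The expression therefore becomes

$$\sum_{|y|=1}\sum_jJ^y_{xj}(q_j-q_{j+y}),\qquad|J^y_{xj}|\le CT^{d+1}e^{-|x-j|/T}.$$

In particular, $\sum_x|J^y_{xj}|e^{\kappa|x-j|}\le CT^{2d+1}=C\ell^{4d+2}$.

Now use Eq. (A9) with the larger time $T'=\ell^{7(4d+3)}$. Its hypotheses hold because $T'^3=\ell^\beta$. By the kernel rule, the remaining family is removable with parameters

$$C\ell^{4d+2}T'^{-1/7}=C/\ell,\qquad C\ell^{4d+2}T'^2\le C\ell^\beta .$$

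This proves Lemma 4. ∎

## Appendix B. Proof of Theorem 3

Constants may depend on $\delta$ and on the laws of the marks and initial strategies.

We use finite speed of propagation. The expected number of time-ordered chains of $j$ updates through which a given agent can be influenced by time $t$ is at most $(Ct)^j/j!$. So there is $C_*$ such that, for $n,t\ge1$, the history of $\mathcal B(x,n)$ up to time $t$ is determined by the data in $\mathcal B(x,n+C_*t)$, outside an event of probability at most $Cn^de^{-t}$. That event depends only on the clocks in the larger ball.

### B.1. The upper bound

Let strategy $0$ be favored. If a ball is not unanimous, some agent in it has $q_i\ge1/k$. Eq. (16), Markov's inequality given the marks, and $\mathbb EY_b^{1/K}\le2$ yield

$$\mathbb P\big(\mathcal B(o,n)\text{ is non-unanimous for a total time at least }t\big)\le Cn^dt^{-1/K}.\tag{B1}$$

A large fixed ball initially uses strategy $0$ with positive probability, independently of the marks. By Eq. (15), a given corner therefore uses strategy $0$ at all times with some probability $p_0>0$.

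For large $t$, put $n=\lceil\log t\rceil$ and $t_1=n^{K(d+1)}$. Call a corner $o$ *successful* if $\mathcal B(o,n)$ is all $0$ at some time up to $t_1$. By Eq. (B1), this has probability at least $p_0/2$.

Choose $n$ corners at mutual distances greater than $2(n+C_*t_1)$, inside a ball $\mathcal B(0,n^{C_1})$ with a fixed $C_1\ge1$. By finite speed of propagation, none is successful with probability at most

$$(1-p_0/4)^n+Cn^{d+1}e^{-t_1}.$$

By Eq. (15) and the strong Markov property, every successful one keeps strategy $0$ after time $t_1$, except with probability $Cne^{-cn}$.

By Eq. (B1), the ball $\mathcal B(0,n^{C_1})$ is unanimous at some time in $[t_1,t]$, except with probability $Cn^{dC_1}t^{-1/K}$. Outside the previous exceptional events it is then all $0$, because it contains a successful corner. By Eq. (15) again, the origin keeps strategy $0$ from then on, except with probability $Ce^{-cn}$.

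The exceptional probabilities sum to at most $Ct^{-c}$. This proves (i).

### B.2. The lower bounds

Relabel the strategies so that the one with refuges is $0$. Suppose first that all marks lie in $\mathcal M$. Then $\gamma_i\le-\delta^\alpha$ everywhere, and Eq. (9) gives $\mathcal LV_h\le-c\,\mathcal E_h$.

Take $h_i=e^{-\kappa|i-x|}$. If $s_x=0$, then $s_i\le k\sum_jq_j$, where $j$ runs along a shortest path from $x$ to $i$. For such $j$ we have $h_i=h_je^{-\kappa|i-j|}$. Summing over $i$ gives $\sum_ih_is_i\le C\mathcal E_h$. Thus $V_h$ is a supermartingale, and $\mathcal LV_h\le-cV_h$ as long as $s_x=0$.

Start from any state that is all $0$ on $\mathcal B(x,n)$, and let $\tau$ be the first time that $s_x=1$. Then

$$\mathbb P(\tau<\infty)\le Ce^{-\kappa n/2},\qquad\mathbb E[V_h(s(t));\tau>t]\le Ce^{-ct}.$$

A single $1$ in $\mathcal B(x,2n)$ makes $V_h\ge\frac12e^{-2\kappa n}$. Hence there is a constant $M$ such that

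$$\mathbb P\big(\mathcal B(x,2n)\text{ is all }0\text{ at time }Mn\big)\longrightarrow1\qquad(n\to\infty).\tag{B2}$$

The convergence is uniform over these initial states and over marks in $\mathcal M$.

Put $M'=2+C_*M$. By finite speed of propagation, Eq. (B2) remains true when only the marks in $\mathcal B(x,M'n)$ lie in $\mathcal M$. Moreover, given the marks and the starting state, the outcome in Eq. (B2) is guaranteed by an event that depends only on the updates in that ball and whose probability tends to one.

Let $x_1,\dots,x_J$ be a self-avoiding path in $n\mathbb Z^d$ with steps of length $n$. Suppose all marks within distance $M'n$ of it lie in $\mathcal M$. Call $(j,l)$ *occupied* if $\mathcal B(x_j,n)$ is all $0$ at time $lMn$. Call it *open* if it is unoccupied, or if the event just described occurs during the next time interval. An occupied open site makes $(j',l+1)$ occupied for $|j'-j|\le1$.

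Given the marks and the past, the openness variables of one generation have a dependency graph whose degree is bounded independently of $n$. We use two standard results.

1. If the dependency degree is bounded and the marginal probabilities are sufficiently close to one, the variables dominate independent ones of any prescribed density below one [21].
2. If that density is sufficiently close to one, oriented site percolation on $\{1,\dots,J\}$, started from a full row, survives $l$ generations with probability at least $1-Cle^{-cJ}$. On the infinite line, each site is connected to the initial row with probability at least $1/2$. These are the usual contour estimates [22, Section 10; 23].

Fix $n$ large enough to apply these results, generation by generation.

For (ii), let $J$ be a $d$-th power and let the path fill a cube of $n\mathbb Z^d$. Its $M'n$-neighborhood has at most $CJ$ sites. With probability at least $e^{-CJ}$, all marks there lie in $\mathcal M$ and all initial strategies there are $0$. On this event, for large $J$, strategy $0$ is present in the neighborhood at generation $l\le e^{cJ}$ with probability at least $1/2$.

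By translation invariance, the density of strategy $0$ at these times is at least $e^{-CJ}/(2CJ)$. Between generations it decreases by at most a factor $e^{-Mn}$, because the origin updates at rate one. Choosing $J$ of order $\log t$ proves (ii).

For (iii), take an infinite path along the second coordinate axis. With positive probability, the finitely many layers within distance $M'n$ of it have marks in $\mathcal M$. The dominated percolation connects $(0,l)$ to some site of the initial row with probability at least $1/2$. Its conditional law does not depend on the initial strategies, so that site is initially occupied with a fixed positive probability. The density is therefore bounded below at all generation times, and hence at all times. ∎
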